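# Half-space mass: a short proof of maximal robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** Half-space mass (Chen et al. 2015) scores a point by the expected probability mass of a random half-space containing it. The boundary of the half-space meets a convex region $R$ that covers the data, and all such half-spaces are equally likely, which we take in the standard sense of motion invariance. The main theorem of Chen et al. says that the point of $R$ with the highest score is a maximally robust median. We prove it in two steps: (i) on $R$, half-space mass is a decreasing affine function of the mean Euclidean distance to the data; and (ii) the triangle inequality bounds the displacement of the median. The proof covers every dataset, dimension and choice of $R$, and the bound is explicit. Concavity on $R$, and uniqueness of the median for non-collinear data, also follow from (i). Separately, we examine the different sampling rule used in the implementation of Chen et al. Under that rule, we bound the median when it is interior to $R$ or maximises the score over the whole space, and we show that the theorem can fail otherwise.

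**Keywords** Half-space mass · Data depth · Breakdown point · Spatial median

## 1 Introduction

> "... it is an error to believe that rigor in the proof is the enemy of simplicity." - David Hilbert (1902)

A data depth ranks locations from the center of a data cloud outwards, and its deepest point serves as a median. Half-space depth (Tukey 1975) takes the smallest probability mass among the half-spaces containing a location. Chen et al. (2015) replaced the minimum by an average and called the result half-space mass. Their main theorem (Theorem 3 there) states that the resulting median of $n$ points has breakdown point greater than $\frac{n-1}{2n-1}$.

Their proof, the only one we know of, has several stages. It establishes univariate concavity by differentiating twice, and imports a result of Ting et al. (2013) on univariate medians. It then divides the directions into two classes, and reaches a contradiction through the solid angle of the data seen from an infinitely distant maximiser.

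None of these stages is needed. A half-space containing $\mathbf x$ misses a data point exactly when its boundary separates the two, and the chance of this is proportional to their distance. For the motion-invariant distribution of half-spaces, this gives three properties on the covering region $R$:

(i) Half-space mass is concave.

(ii) Its maximiser is unique unless the data are collinear.

(iii) Fewer than $n$ added points move the maximiser by at most an explicit amount, which depends neither on their positions nor on $R$.

The complete proof of the main theorem consists of Sects. 4.1 and 4.4. It uses only Fubini's theorem and the triangle inequality.

Section 2 fixes the definitions, Sect. 3 states the properties and Sect. 4 proves them. Section 5 relates the result to $L_2$ depth. Section 6 treats the sampling rule of the implementation, and the Appendix treats locations outside $R$; the main proof depends on neither. Section 7 discusses earlier work and Sect. 8 concludes.

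## 2 Half-space mass

### 2.1 Definitions

Table 1 collects the notation. Datasets are counted with multiplicity.

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $D$, $Q$ | A dataset of $n$ points and a contaminating set of $m$ points in $\mathbb R^d$ |
| $R$ | A compact convex region covering the data or the distribution |
| $u$ | A uniformly distributed unit vector in $\mathbb R^d$ |
| $I_u$, $w(u)$ | The interval $\{u\cdot\mathbf z:\mathbf z\in R\}$ and its length |
| $W$ | The mean width $E[w(u)]$ |
| $c$ | The positive constant $E\lvert u_1\rvert$, so that $E\lvert u\cdot\mathbf v\rvert=c\lVert\mathbf v\rVert$ |

We ignore the trivial case in which $R$ is a single point, so $W>0$.

The hyperplane $\{\mathbf z:u\cdot\mathbf z=s\}$ meets $R$ exactly when $s\in I_u$. Up to a constant factor, $du\,ds$ is the only measure on hyperplanes that is invariant under rigid motions. Making the hyperplanes that meet $R$ equally likely therefore means giving $(u,s)$ the constant density $1/W$ on $\{s\in I_u\}$. Let $H_{u,s}(\mathbf x)$ be the closed side of the hyperplane that contains $\mathbf x$; it is almost surely unique.

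**Definition 1** The half-space mass of $\mathbf x\in\mathbb R^d$ with respect to a probability distribution $F$ on $R$ is

$$HM(\mathbf x|F)=\frac1W\,E\int_{I_u}P_F\big(H_{u,s}(\mathbf x)\big)\,ds .$$

For a dataset $D$, $HM(\mathbf x|D)$ is obtained by taking $F$ to be its empirical distribution.

**Definition 2** A median $T(D)$ is a maximiser of $HM(\cdot|D)$ over $R$. Its breakdown point (Donoho and Gasko 1992) is

$$\epsilon(T,D)=\min\Big\{\frac m{n+m}:\ \sup_{|Q|=m}\|T(D\cup Q)-T(D)\|=\infty\Big\}.$$

The region used for $D\cup Q$ covers $D\cup Q$, and may depend on $Q$ in any way.

### 2.2 Conventions

Two points are informal in Chen et al. (2015), and we record how we read them.

The first is the distribution of the half-space. Their definition makes all half-spaces equally likely, as in Definition 1. Their Algorithm 1 instead draws a direction and then a uniform split in $I_u$, which gives $(u,s)$ the density $1/w(u)$. The two agree when $R$ has constant width, and in particular when $d=1$. Section 6 shows that the main theorem needs an extra hypothesis under the second rule.

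The second is the domain of maximisation. They write an unrestricted arg max and locate it in $R$. The Appendix shows that, under Definition 1, maximising over $\mathbb R^d$ gives the same median for non-collinear data. For collinear data, the restriction to $R$ only breaks ties. Some such rule is necessary: if $D=\{0,1,2\}$, $Q=\{2,2\}$ and $R=[0,2]$, then $HM(\cdot|D\cup Q)$ is maximal on all of $[2,\infty)$.

## 3 Properties of half-space mass

Theorems 1–3 are numbered as in Chen et al. (2015). All three follow from one identity.

### 3.1 Distance identity

**Lemma 1** *For every probability distribution $F$ on $R$ and every $\mathbf x\in R$,*

$$HM(\mathbf x|F)=1-\frac cW\,E_{\mathbf X\sim F}\|\mathbf x-\mathbf X\|. \tag{1}$$

Thus a median is exactly a point of $R$ that minimises the mean distance to the data. One exists because $R$ is compact.

### 3.2 Concavity

**Theorem 1** *$HM(\cdot|F)$ is concave on $R$.*

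### 3.3 Unique median

**Theorem 2** *If $F$ is not concentrated on a line, then $HM(\cdot|F)$ has exactly one maximiser in $R$.*

### 3.4 Breakdown point

**Theorem 3** *Let $|D|=n$ and $|Q|=m<n$, and let $R$ be any region covering $D\cup Q$. Every median $\mathbf x$ of $D\cup Q$ and every $\mathbf z$ in the convex hull of $D$ satisfy*

$$\|\mathbf x-\mathbf z\|\le\frac2{n-m}\sum_{\mathbf X\in D}\|\mathbf X-\mathbf z\|. \tag{2}$$

*Consequently, however ties between medians are resolved,*

$$\epsilon(T,D)\ge\frac12>\frac{n-1}{2n-1}.$$

*If ties are resolved in the least favourable way, then $\epsilon(T,D)=\frac12$.*

## 4 Proofs

### 4.1 Proof of Lemma 1

Fix $\mathbf x,\mathbf X\in R$. Apart from endpoints, $\mathbf X\notin H_{u,s}(\mathbf x)$ exactly when $s$ lies between $u\cdot\mathbf x$ and $u\cdot\mathbf X$. These values of $s$ form a subinterval of $I_u$ of length $|u\cdot(\mathbf x-\mathbf X)|$. Hence

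$$P\big(\mathbf X\notin H_{u,s}(\mathbf x)\big)=\frac1W\,E|u\cdot(\mathbf x-\mathbf X)|=\frac cW\|\mathbf x-\mathbf X\|.$$

Averaging over $\mathbf X\sim F$ gives (1), by Fubini's theorem. ∎

### 4.2 Proof of Theorem 1

Each function $\mathbf x\mapsto\|\mathbf x-\mathbf X\|$ is convex, so (1) is concave. ∎

### 4.3 Proof of Theorem 2

Suppose that $\mathbf x\ne\mathbf x'$ are maximisers, with midpoint $\mathbf y$. We have $2\|\mathbf y-\mathbf X\|\le\|\mathbf x-\mathbf X\|+\|\mathbf x'-\mathbf X\|$, strictly when $\mathbf X$ is off the line through $\mathbf x$ and $\mathbf x'$. That event has positive probability, so (1) gives $HM(\mathbf y|F)>HM(\mathbf x|F)$, a contradiction. ∎

### 4.4 Proof of Theorem 3

Since $\mathbf z\in R$ and $\mathbf x$ is a median, Lemma 1 gives

$$\sum_{\mathbf X\in D\cup Q}\big(\|\mathbf x-\mathbf X\|-\|\mathbf z-\mathbf X\|\big)\le0 .$$

By the triangle inequality, a term from $D$ is at least $\|\mathbf x-\mathbf z\|-2\|\mathbf X-\mathbf z\|$, and a term from $Q$ is at least $-\|\mathbf x-\mathbf z\|$. Therefore

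$$(n-m)\|\mathbf x-\mathbf z\|\le2\sum_{\mathbf X\in D}\|\mathbf X-\mathbf z\|,$$

which is (2). The right side involves neither $Q$ nor $R$. Breakdown thus requires $m\ge n$, and $\epsilon(T,D)\ge\frac12$.

For the last assertion, let $Q$ be $n$ copies of an arbitrary point $\mathbf y$. Every $\mathbf x$ satisfies $\sum_{\mathbf X\in D}(\|\mathbf x-\mathbf X\|+\|\mathbf x-\mathbf y\|)\ge\sum_{\mathbf X\in D}\|\mathbf y-\mathbf X\|$, so $\mathbf y$ is a median of $D\cup Q$. ∎

## 5 Relation to other data depth methods

The $L_2$ depth (Zuo and Serfling 2000; Mosler 2013) is $L_2D(\mathbf x|F)=(1+E\|\mathbf x-\mathbf X\|)^{-1}$. By Lemma 1,

$$HM(\mathbf x|F)=1-\frac cW\Big(\frac1{L_2D(\mathbf x|F)}-1\Big),\qquad\mathbf x\in R .$$

Chen et al. (2015) present these as two methods with matching properties but different mechanisms. Under Definition 1, they rank the points of $R$ identically. Projection onto $R$ does not increase the distance to any data point, so the half-space mass median is a spatial median, that is, a minimiser of the mean distance over $\mathbb R^d$.

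## 6 The sampling rule of the implementation

### 6.1 Statements

With the full sample and infinitely many splits, Algorithm 1 of Chen et al. (2015) computes

$$HM_A(\mathbf x|D)=E\Big[\frac1{w(u)}\int_{I_u}P_D\big(H_{u,s}(\mathbf x)\big)\,ds\Big].$$

Put $N(\mathbf v)=E[\,|u\cdot\mathbf v|/w(u)\,]$. The proof of Lemma 1 gives

$$HM_A(\mathbf x|D)\ge1-\frac1n\sum_{\mathbf X\in D}N(\mathbf x-\mathbf X),\quad\text{with equality for }\mathbf x\in R. \tag{3}$$

On the span of $R-R$, $N$ is a norm. Its triangle inequality is strict for linearly independent $\mathbf v,\mathbf v'$, because $u\cdot\mathbf v$ and $u\cdot\mathbf v'$ then have opposite signs with positive probability. So the proofs of Theorems 1 and 2 apply to $HM_A$ as well.

Robustness is different, because the contamination can now distort the norm through $R$. It still holds when the maximiser is both unrestricted and located in $R$, as Chen et al. take it to be.

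**Theorem 4** *Let $|Q|<|D|=n$, let $R$ cover $D\cup Q$, and let $\mathbf x$ maximise $HM_A(\cdot|D\cup Q)$ over $R$. Suppose that $\mathbf x$ is also a maximiser over $\mathbb R^d$, or that it lies in the relative interior of $R$. Then $\mathbf x$ is within $C\operatorname{diam}D$ of every point of $D$, where $C$ depends only on $n$ and $d$.*

The hypothesis on $\mathbf x$ cannot be dropped.

**Proposition 1** *Let $R$ be the convex hull of the contaminated data. There is a set $D$ of six points in $\mathbb R^3$, with a hull of positive volume, for which three added points can move the maximiser of $HM_A$ over $R$ arbitrarily far. The breakdown point is then at most $\frac13<\frac5{11}=\frac{n-1}{2n-1}$.*

### 6.2 Proof of Theorem 4

On the span of $R-R$, the norm $N$ involves only the direction of the projection of $u$ onto that span, and this direction is uniform. We may therefore assume that $R$ has interior points, so that $w$ extends homogeneously to a norm.

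Let $S(\mathbf y)=\sum_{\mathbf X\in D\cup Q}N(\mathbf y-\mathbf X)$. Under either hypothesis, $\mathbf x$ minimises $S$ over $\mathbb R^d$. In the first case this follows from (3). In the second, $\mathbf x$ is a local minimiser of a convex function.

By John's theorem (John 1948), for any norm $w$ on $\mathbb R^d$ there is a positive definite quadratic form $q^2$ with $q\le w\le\sqrt d\,q$. Take the origin at any point of $D$, and choose orthonormal coordinates in which $q(u)^2=\sum_iL_i^2u_i^2$ and $|x_1|\le\dots\le|x_d|$. Set

$$\tau_k=\operatorname{diam}D+\sum_{i<k}|x_i| .$$

Fix $k$ with $x_k\ne0$, and let $\mathbf y=(0,\dots,0,x_k,\dots,x_d)$. Then $\|\mathbf x-\mathbf y-\mathbf X\|\le\tau_k$ for every $\mathbf X\in D$.

We compare $\mathbf x$ with $\mathbf x-\mathbf y$. For $\mathbf X\in D$, apply

$$|a+b|-|b|\ge|a|-2\min(|a|,|b|)\ge|a|-2\sqrt{|ab|}$$

with $a=u\cdot\mathbf y$ and $b=u\cdot(\mathbf x-\mathbf y-\mathbf X)$. For $\mathbf X\in Q$, apply $|a+b|-|b|\ge-|a|$. Since $S(\mathbf x)\le S(\mathbf x-\mathbf y)$, we obtain

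$$N(\mathbf y)\le(n-m)N(\mathbf y)\le2n\sqrt{\tau_k}\;E\frac{\sqrt{|u\cdot\mathbf y|}}{w(u)}. \tag{4}$$

To bound the last expectation, let $\gamma=E|u_1|^{-1/2}<\infty$. We claim that for $i\ge k$,

$$E\frac{\sqrt{|u_i|}}{q(u)}\le\gamma\,E\frac{|u_i|}{q(u)},\qquad E\frac{|x_iu_i|}{q(u)}\le E\frac{|u\cdot\mathbf y|}{q(u)}. \tag{5}$$

Both are trivial if $d=1$. Otherwise write $u=\pm t\,\mathbf e_i+\sqrt{1-t^2}\,\omega$, where $t=|u_i|$ and $\omega$ is an independent uniform unit vector orthogonal to $\mathbf e_i$. Then

$$t/q(u)=\big(L_i^2+(t^{-2}-1)q(\omega)^2\big)^{-1/2}$$

increases with $t$, while $t^{-1/2}$ decreases. An increasing and a decreasing function of $t$ have non-positive covariance (Chebyshev's inequality). Applying this for each $\omega$ gives the first claim. The second follows by averaging over the sign of $u_i$, which does not affect $q$.

By (5) and the subadditivity of the square root,

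$$E\frac{\sqrt{|u\cdot\mathbf y|}}{w(u)}\le\sum_{i\ge k}\sqrt{|x_i|}\;E\frac{\sqrt{|u_i|}}{q(u)}\le\frac{\gamma d}{\sqrt{|x_k|}}\,E\frac{|u\cdot\mathbf y|}{q(u)}\le\frac{\gamma d^{3/2}}{\sqrt{|x_k|}}\,N(\mathbf y).$$

With (4), this yields $|x_k|\le M\tau_k$, where $M=4n^2\gamma^2d^3$. The same holds trivially if $x_k=0$. Hence $\tau_{k+1}\le(1+M)\tau_k$ for every $k$, and $\|\mathbf x\|\le\tau_{d+1}\le(1+M)^d\operatorname{diam}D$. ∎

### 6.3 Proof of Proposition 1

Given $B>0$, fix $A>20B$ and take, for $L>1$,

$$D=\{(0,\pm1,0),\ (1,\pm1,0),\ (0,\pm1,-\tfrac14)\},\qquad Q=\{(A,0,1),\ (A,0,1),\ (L,0,0)\}.$$

We show that the maximiser $\mathbf x_L$ over $R$ has norm greater than $B$ for some $L$.

There are constants $\alpha,\beta>0$, independent of $L$, such that

$$\max(L|u_1|,\alpha)\le w(u)\le L|u_1|+\beta .$$

In $\mathbb R^3$, $u_1$ is uniform on $[-1,1]$ and independent of the direction of $(u_2,u_3)$. Multiplied by $L/\log L$, the reciprocals of both bounds have expectation tending to $1$, and they tend to $0$ uniformly away from $u_1=0$. Therefore

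$$\frac L{\log L}\,N(\mathbf v)\longrightarrow\frac2\pi\sqrt{v_2^2+v_3^2}\qquad(L\to\infty). \tag{6}$$

The convergence is uniform on bounded sets, since these functions have a common Lipschitz constant for large $L$.

The maximiser is unique and the data are symmetric in the second coordinate, so that coordinate of $\mathbf x_L$ is $0$. All nine points satisfy $z_1\ge Az_3$, and hence so does $\mathbf x_L$. If $\|\mathbf x_L\|\le B$ for all $L$, then along a sequence $L\to\infty$ it converges to a point $(a,0,h)$ with $h\le B/A<\frac1{20}$.

Compare $\mathbf x_L$ with the point $\frac1{20}(A,0,1)\in R$. Use (3), bound the contribution of $(L,0,0)$ by the triangle inequality for $N$, and pass to the limit by (6). This gives

$$\Phi(h)\le\Phi(\tfrac1{20})+(\tfrac1{20}-h),\qquad\Phi(t)=4\sqrt{1+t^2}+2\sqrt{1+(t+\tfrac14)^2}+2|1-t| .$$

But for $t\le\frac1{20}$ we have $\Phi'(t)\le0.2+0.6-2<-1$, a contradiction. ∎

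## 7 Discussion

Half-space mass and the statements of Theorems 1–3, apart from the bound (2) and the sharpened constant, are due to Chen et al. (2015), who built on the univariate mass of Ting et al. (2013).

Both steps of our main proof are classical in their own fields. The separation probability in Sect. 4.1 is Crofton's formula for a segment (Santaló 1976), and its univariate form underlies distance approximation by isolation forests (Cortes 2019). The spatial median is known to be unique for non-collinear data (Milasevic and Ducharme 1987) and maximally robust (Kemperman 1987; Lopuhaä and Rousseeuw 1991). The summed triangle inequality of Sect. 4.4 is a standard proof of the latter fact; see Bolatov et al. (2026) for a recent instance with the same constant. Our contribution is to connect these facts to half-space mass through Lemma 1, which we have not found in the literature on this depth.

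Comăneci and Plastria (2023) study breakdown points of medians under a fixed gauge. In Theorem 4, by contrast, the norm changes with the contamination. Proposition 1 exploits the known fact that, in three or more dimensions, a median for a non-Euclidean norm can leave the convex hull of the data (Durier 1994).

Some questions about the implementation remain open here. For $HM_A$ we have not determined whether unrestricted maximisers outside $R$ stay bounded for non-collinear data, or whether enlarging the hull by a factor $\lambda>1$ always restores robustness on $R$. We make no claim about estimators that use finitely many splits or subsamples.

## 8 Conclusions

First, with motion-invariant half-spaces, half-space mass on $R$ is a decreasing affine function of the mean distance to the data. This gives concavity, and a unique median for non-collinear data.

Second, the maximal robustness of that median follows from the triangle inequality, with the explicit bound (2) for every dataset and region.

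Third, under the sampling rule of the implementation, a median that is interior to $R$ or globally maximal stays bounded under minority contamination, while a median confined to the boundary of $R$ can break down earlier.

## Appendix: Locations outside the region

**Proposition 2** *Under Definition 1, the maximum of $HM(\cdot|D)$ over $R$ is also its maximum over $\mathbb R^d$. If $D$ is not collinear, no point outside $R$ attains it.*

*Proof* Write $\operatorname{ave}$ for the average over $\mathbf X\in D$. For $0\le\delta<1$, let

$$\Delta(\mathbf x)=E\operatorname{dist}(u\cdot\mathbf x,I_u),\qquad G_\delta(\mathbf x)=c\operatorname{ave}\|\mathbf x-\mathbf X\|-(1-\delta)\Delta(\mathbf x).$$

The part of $I_u$ between $u\cdot\mathbf x$ and $u\cdot\mathbf X$ has length $|u\cdot(\mathbf x-\mathbf X)|-\operatorname{dist}(u\cdot\mathbf x,I_u)$. So $HM=1-G_0/W$ on all of $\mathbb R^d$.

Fix $\mathbf x\notin R$. Let $\sigma(u)$ be $1$, $-1$ or $0$ according as $u\cdot\mathbf x$ lies above, below or in $I_u$. Then $\mathbf p=E[\sigma(u)u]$ is a subgradient of the convex function $\Delta$ at $\mathbf x$.

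For $\mathbf X\in D$, put $\xi_{\mathbf X}=(\mathbf x-\mathbf X)/\|\mathbf x-\mathbf X\|$. The event $\sigma\ne0$ has positive probability, and on it $\sigma(u)=\operatorname{sign}(u\cdot\xi_{\mathbf X})$. Hence $\mathbf p\ne0$, and $\varphi_{\mathbf X}(u)=\operatorname{sign}(u\cdot\xi_{\mathbf X})-2\sigma(u)$ has modulus at most $1$. It follows that $\|c\,\xi_{\mathbf X}-2\mathbf p\|=\|E[\varphi_{\mathbf X}(u)u]\|\le c$, that is,

$$c\,\xi_{\mathbf X}\cdot\mathbf p\ge\|\mathbf p\|^2. \tag{7}$$

If $\mathbf x$ minimises $G_\delta$, it still does so after $\Delta$ is replaced by its affine minorant at $\mathbf x$ with slope $\mathbf p$. Differentiating gives

$$c\operatorname{ave}\xi_{\mathbf X}=(1-\delta)\mathbf p. \tag{8}$$

For $\delta>0$, (7) and (8) are incompatible. Yet $G_\delta$ has a minimiser, since $G_\delta(\mathbf y)\ge\delta c\operatorname{ave}\|\mathbf y-\mathbf X\|$. That minimiser therefore lies in $R$, where $G_\delta=G_0$. Thus $\min_RG_0\le G_\delta(\mathbf y)$ for all $\mathbf y$, and letting $\delta\to0$ proves the first assertion.

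Now let $D$ be non-collinear, and suppose that $\mathbf x\notin R$ minimises $G_0$. By (8), equality holds in (7) for every $\mathbf X$. This forces $\varphi_{\mathbf X}(u)=\operatorname{sign}(u\cdot\eta_{\mathbf X})$ almost surely, for some unit vector $\eta_{\mathbf X}$. Up to a null set, $\{\sigma=1\}$ is then the wedge $\{u\cdot\xi_{\mathbf X}>0,\ u\cdot\eta_{\mathbf X}<0\}$.

This wedge does not depend on $\mathbf X$. So every $\xi_{\mathbf X}$ is one of its inner normals $\xi,\xi'$, and $\mathbf p=c(\xi+\xi')/2$. By non-collinearity and (8), the data lie on two non-collinear rays from $\mathbf x$, half on each.

Let $\mathbf a$ and $\mathbf b$ be the data points nearest to $\mathbf x$ on the two rays. Since $D$ is not collinear, we may label them so that the ray of $\mathbf b$ carries a data point other than $\mathbf b$. On the ray of $\mathbf a$, the difference $\|\mathbf x-\mathbf X\|-\|\mathbf a-\mathbf X\|$ equals $\|\mathbf x-\mathbf a\|$. On the other ray it is at least $\|\mathbf x-\mathbf b\|-\|\mathbf a-\mathbf b\|$, strictly so for $\mathbf X\ne\mathbf b$. Hence

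$$c\operatorname{ave}\big(\|\mathbf x-\mathbf X\|-\|\mathbf a-\mathbf X\|\big)>\frac c2\big(\|\mathbf x-\mathbf a\|+\|\mathbf x-\mathbf b\|-\|\mathbf a-\mathbf b\|\big).$$

The right side is the expected distance from $u\cdot\mathbf x$ to the interval with endpoints $u\cdot\mathbf a$ and $u\cdot\mathbf b$, which is at least $\Delta(\mathbf x)$. So $G_0(\mathbf x)>G_0(\mathbf a)$, a contradiction. ∎
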